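\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}

\title{Outsourcing or issuing debt: Where is the frontier?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the model of Espinosa, Hillairet, Jourdain and Pontier, a firm either outsources an investment together with its debt, or borrows and outsources only the operations. For exponential utilities, these authors proved that equilibria exist, gave sufficient conditions for ranking the two situations at a Nash equilibrium, and ranked the Stackelberg equilibria numerically. We describe all Stackelberg equilibria for arbitrary increasing concave utilities with finite expectations, and we give the exact frontier between the two decisions in the plane of interest rates. When quality lowers the operational cost and the maintenance bonus is small, we find the sharp condition on the investment technology for this frontier to be nondecreasing. Without it, a \emph{higher} rate for the outsourcee can make outsourcing optimal, and on a compact interval the frontiers approximate every nonnegative continuous function. For exponential utilities we also obtain the exact Nash frontier, which is always nondecreasing. Finally, for exponential utilities and an outsourcee of unknown risk aversion, we characterize the laws of this risk aversion for which every viable outsourced project has a nontrivial Nash equilibrium.
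\end{abstract}

\section{Introduction}

A government that needs a hospital or a railway line can borrow and build it. It can also sign a Public-Private Partnership (PPP), under which a consortium raises the money and is repaid through a rent. A company that hesitates between buying and leasing its equipment faces the same choice. Outsourcing keeps the debt off the books, and its price is the partner's cost of capital. This leads to the following question: for which pairs of interest rates should the investment be outsourced? In particular, is outsourcing always more attractive when the partner borrows more cheaply?

The costs and benefits of entrusting construction and operation to a single firm are studied by Hart \cite{Hart} and by Iossa and Martimort \cite{IM12,IM15}. That one incentive scheme may distort the allocation of effort among several tasks is the theme of Holmstr\"om and Milgrom \cite{HM} and of Baker \cite{Baker}; our counterexamples exploit this effect. Hajjej, Hillairet, Mnif and Pontier \cite{HHMP} and Hajjej, Hillairet and Mnif \cite{HHM} design PPP contracts in continuous time under moral hazard. Their subject is the contract itself and not the choice of financing.

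The closest work is that of Espinosa, Hillairet, Jourdain and Pontier \cite{EHJP}, whose model we use. For exponential utilities, they prove that Nash and Stackelberg equilibria exist whether or not the investment is outsourced. They leave several questions open. The Stackelberg equilibria are described only by first order conditions, and only when the fixed part of the rent is positive. At a Nash equilibrium the two situations are compared through sufficient conditions, and at a Stackelberg equilibrium only on a numerical example. Under incomplete information, no sufficient condition is given for a Nash equilibrium to exist. We know of no later work that settles these points.

We first describe all Stackelberg equilibria for general concave utilities, and deduce a necessary and sufficient condition for outsourcing to be optimal: the rate of the outsourcer must lie above a frontier, which is a function of the rate of the outsourcee. Our central results concern the shape of this frontier. Let $D$ be the minimal investment and let $\psi(a)$ measure the cost reduction brought by an extra investment $a$. If the maintenance bonus does not exceed $D$, the frontier is nondecreasing as soon as $(D+a)^{\theta}\psi'(a)$ is nonincreasing, where $\theta$ bounds the share of the marginal benefit of the operating effort that goes directly to the outsourcer. This condition is sharp for every bounded $\psi$ and every $\theta\in(0,1]$. Without it the frontier can have essentially any shape, even under all the assumptions of \cite{EHJP}. For exponential utilities we also find the Nash frontier, compare it with the Stackelberg one, and treat the existence question under incomplete information. The condition that appears there is a form of Myerson's regularity \cite{My,Ew}; its use to make best responses convex goes back to Caplin and Nalebuff \cite{CN}.

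Section \ref{sec:pb} recalls the model and Section \ref{sec:res} states the results. Section \ref{sec:ex} applies them to the example of \cite{EHJP}. The proofs come afterwards: Section \ref{sec:pr1} treats the equilibria, Section \ref{sec:pr2} the comparison, and Section \ref{sec:pr3} incomplete information. Numbers of statements in \cite{EHJP} refer to its arXiv version.

\section{Problem formulation}\label{sec:pb}

\subsection{Costs and revenue}

Firm $I$ has a project, which firm $J$ operates. The investment is $D+a$, where $D>0$ is fixed and $a\ge0$ is an effort on quality. Firm $J$ chooses an operating effort $e\ge0$ and a maintenance level $m\ge0$. The operational cost and the rent paid by $I$ to $J$ are
\[
C^{op}=\mu-\varphi(e)-\delta\psi(a),\qquad R=\alpha+\beta C^{op}+\gamma g(m),
\]
where $\delta\in\R$ is given and the contract $(\alpha,\beta,\gamma)\in\R_+\times\R\times\R_+$ is chosen by $I$. We make the following assumptions.
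\begin{itemize}
\item The random variable $\mu$ is integrable, non-constant and bounded below by a constant $\underline\mu$. We put $\xi=\mu-\E\mu$.
\item The functions $\varphi,\psi:\R_+\to\R_+$ and $g:\R_+\to\R$ are continuous, and $C^1$ on $(0,\infty)$ with derivatives strictly decreasing from $+\infty$ to $0$. The function $g$ takes a positive value.
\item $\varphi(\infty)+\delta^+\psi(\infty)<\underline\mu$, the second term being $0$ if $\delta\le0$. Hence $C^{op}$ is bounded below by a positive constant.
\end{itemize}
The firms borrow at rates $r_I,r_J\ge0$. Throughout, $\rho=1+r_J$.

\subsection{Optimization problems}

The efforts bring firm $I$ the benefits $b^a(a)$, $b^e(e)$ and $b^m(m)$. These functions are nonnegative, continuous, nondecreasing and concave, and $C^1$ on $(0,\infty)$ with derivatives tending to $0$ at infinity. Moreover $b^a$ is bounded and $(b^e)'(0)=(b^m)'(0)=\infty$. The debt aversion of $I$ is an increasing, strictly convex function $f$ on $\R_+$ with $f'(\infty)=\infty$. We set $f^{-1}(z)=0$ for $z\le f(0)$, so that $f^{-1}$ is uniformly continuous on $\R$, and
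\[
F(a)=b^a(a)-f\big((1+r_I)(D+a)\big).
\]

In Situation 1 (outsourcing), $J$ borrows and chooses $a$, and we put $\rho_1=\rho$. In Situation 2 (debt issuance), $I$ borrows and chooses $a$, and we put $\rho_2=0$. The terminal wealths in Situation $i$ are
\[
Y_J=R-C^{op}-e-m-\rho_i(D+a),\qquad Y_I=b^m(m)+b^e(e)-R .
\]
Firm $J$ maximizes $\E V(Y_J)$. Firm $I$ maximizes $b^a(a)+\E U(Y_I)$ in Situation 1 and $F(a)+\E U(Y_I)$ in Situation 2, under the acceptance constraint $\E V(Y_J)\ge V(0)$. The utilities $U,V:\R\to\R$ are concave and strictly increasing, and $U(z+\lambda\xi)$ and $V(z+\lambda\xi)$ are integrable for all real $z,\lambda$.

In a Nash equilibrium each firm optimizes with the controls of the other held fixed. In a Stackelberg equilibrium $I$ is the leader and anticipates the response of $J$.

The utilities are \emph{exponential} if $U(z)=-e^{-uz}$ and $V(z)=-e^{-vz}$ with $u,v>0$. We call the data \emph{standard} if they satisfy all the assumptions of \cite{EHJP}: the utilities are exponential, $(\varphi')^{-1}\sim(\psi')^{-1}$ at $0$, and $F'(0)>0$ for every $r_I$. Our positive results never use the last two assumptions, and all our counterexamples are standard.

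\section{Main results}\label{sec:res}

\subsection{Best responses of firm $J$ in Situations 1 and 2}

Let $x=1-\beta$ be the share of the operational cost borne by $J$. The controls of $J$ shift $Y_J$ by a constant, so its best responses do not depend on $V$. As in \cite{EHJP}, they are given by
\begin{equation}\label{eq:br}
\gamma=\frac1{g'(m)},\qquad e(x)=(\varphi')^{-1}\Big(\frac1{x^+}\Big),\qquad a(x,\rho)=(\psi')^{-1}\Big(\frac{\rho}{(\delta x)^+}\Big),
\end{equation}
the last one in Situation 1 only. Here the inverses vanish at $+\infty$. The first relation is a bijection of $\R_+$, so we use $m$ in place of $\gamma$. Define
\begin{align*}
\sigma(x)&=b^e(e(x))+\varphi(e(x))-e(x)-\E\mu, & \tau(m)&=b^m(m)-m,\\
c(x,\rho)&=\rho\big(D+a(x,\rho)\big)-\delta\psi(a(x,\rho)), & G(m)&=\frac{g(m)}{g'(m)}-m .
\end{align*}
Thus $c$ is the net cost of the outsourced investment and $G$ is the net maintenance bonus of $J$. We fix a maximizer $m^\sharp$ of $\tau$.

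The risk premium $\Pi(x)$ of firm $J$ and the resulting utility $\Phi$ of firm $I$ are defined by
\[
\E V(\Pi(x)-x\xi)=V(0),\qquad \Phi(s,x)=\E U\big(s-\Pi(x)-(1-x)\xi\big).
\]
The fixed payments that $J$ requires in the two situations are
\begin{align*}
N_2(x,a)&=\Pi(x)+x\big(\E\mu-\varphi(e(x))-\delta\psi(a)\big)+e(x),\\
N_1(x)&=N_2(x,a(x,\rho))+\rho\big(D+a(x,\rho)\big).
\end{align*}
For exponential utilities, with $\Lambda(t)=\ln\E e^{t\xi}$,
\begin{equation}\label{eq:exp}
\Phi(s,x)=-e^{u(q(x)-s)},\qquad q(x)=\frac{\Lambda(vx)}v+\frac{\Lambda(u(1-x))}u\ge0 .
\end{equation}
Since $\Lambda'$ is strictly increasing, the unique minimizer of $q$ is $x_N=u/(u+v)$.

\subsection{Nash equilibria}

The first result extends Theorems 1 and 2 of \cite{EHJP} to general utilities.

\begin{theorem}\label{th:nash}
The Nash equilibria are the vectors of controls that satisfy \eqref{eq:br} and the following conditions.
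\begin{itemize}
\item[(a)] In Situation 1, $\alpha=N_1(x)-G(m)\ge0$ and $x$ maximizes $x'\mapsto\Phi(\sigma(x)+\tau(m)-c(x,\rho),x')$. There is such an equilibrium for each $m$ with $G(m)\le D$.
\item[(b)] In Situation 2, $\alpha=N_2(x,a)-G(m)\ge0$ and $(a,x)$ maximizes
\[
(a',x')\mapsto F(a')+\Phi\big(\sigma(x)+\tau(m)+\delta\psi(a'),x'\big).
\]
If $\delta\ge0$ or $U$ is exponential, there is such an equilibrium for each $m$ with $G(m)\le0$, in particular for $m=0$.
\end{itemize}
\end{theorem}

For exponential utilities this forces $x=x_N$. Fix $m$ and put
\[
K=e^{u(q(x_N)-\sigma(x_N)-\tau(m))},\qquad a_N=a(x_N,\rho),\qquad Z^N(a)=b^a(a)-Ke^{-u\delta\psi(a)} .
\]
At the Nash equilibria with maintenance $m$, when they exist, the values of firm $I$ are
\[
\hat I^1(r_J)=b^a(a_N)-Ke^{uc(x_N,\rho)},\qquad \hat I^2(r_I)=\max_{a\ge0}\big\{Z^N(a)-f((1+r_I)(D+a))\big\}.
\]

\begin{theorem}\label{th:nashfr}
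Assume that the utilities are exponential, fix $m\ge0$, and let
\[
r^N(r_J)=\max_{a\ge0}\frac{f^{-1}\big(Z^N(a)-\hat I^1(r_J)\big)}{D+a}-1 .
\]
Then $\hat I^1(r_J)-\hat I^2(r_I)$ has the sign of $r_I-r^N(r_J)$. Whatever the sign of $\delta$, the function $r^N$ is continuous and nondecreasing, and tends to $+\infty$.
\end{theorem}

This criterion replaces the sufficient conditions of Theorems 3 and 4 of \cite{EHJP}. The first of them is recovered by keeping only $a=a_N$ in the maximum.

\subsection{Stackelberg equilibria}

We return to general utilities. The constraint $\alpha\ge0$ is absorbed in the function
\begin{equation}\label{eq:M}
M(z)=\max_{m\ge0}\big\{\tau(m)-(G(m)-z)^+\big\},\qquad z\in\R .
\end{equation}
Let
\begin{align*}
W_1(x)&=b^a(a(x,\rho))+\Phi\big(\sigma(x)-c(x,\rho)+M(N_1(x)),\,x\big),\\
W_2(x,a)&=b^a(a)+\Phi\big(\sigma(x)+\delta\psi(a)+M(N_2(x,a)),\,x\big),\qquad Z(a)=\max_{x\in\R}W_2(x,a).
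\end{align*}
The function $Z$ depends on neither interest rate.

\begin{theorem}\label{th:stack}
Stackelberg equilibria exist in both situations, and they are exactly the vectors obtained as follows. In Situation 1, take $x$ maximizing $W_1$. In Situation 2, take $(x,a)$ maximizing $W_2(x,a)-f((1+r_I)(D+a))$. Let $N$ be the corresponding value of $N_1$ or $N_2$. Take $m$ attaining $M(N)$ in \eqref{eq:M}, put $\alpha=(N-G(m))^+$, and define the other controls by \eqref{eq:br}. The values of firm $I$ are
\[
\I^1(r_J)=\max_{x\in\R}W_1(x),\qquad \I^2(r_I)=\max_{a\ge0}\big\{Z(a)-f((1+r_I)(D+a))\big\}.
\]
\end{theorem}

Theorems 5 and 6 of \cite{EHJP} give existence for standard data, and first order conditions when $\alpha>0$. The case $\alpha=0$ does occur, see Remark \ref{rem:alpha}.

\begin{theorem}\label{th:front}
Let
\begin{equation}\label{eq:rS}
r^S(r_J)=\max_{a\ge0}\frac{f^{-1}\big(Z(a)-\I^1(r_J)\big)}{D+a}-1 .
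\end{equation}
At a Stackelberg equilibrium, firm $I$ strictly prefers outsourcing if $r_I>r^S(r_J)$, strictly prefers debt issuance if $r_I<r^S(r_J)$, and is indifferent if $r_I=r^S(r_J)$. The function $r^S$ is continuous and tends to $+\infty$.
\end{theorem}

We turn to the shape of this frontier. Define the \emph{externality index} of the data by
\[
\theta_0=\sup_{e>0}\frac{(b^e)'(e)}{(b^e)'(e)+\varphi'(e)}\in(0,1].
\]
For $\theta\in\R$, consider the condition
\[
(C_\theta)\qquad a\mapsto(D+a)^\theta\,\psi'(a)\ \text{ is nonincreasing on }(0,\infty).
\]
It always holds for $\theta\le0$, and it becomes stronger as $\theta$ increases. For smooth $\psi$ it reads $(D+a)|\psi''(a)|\ge\theta\psi'(a)$.

\begin{theorem}\label{th:mono}
The frontier $r^S$ is nondecreasing in each of the following cases:
\begin{itemize}
\item[(a)] $\delta\le0$;
\item[(b)] $\delta>0$, $G(m^\sharp)\le D$ and $(C_{\theta_0})$ holds.
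\end{itemize}
Moreover, for any data, if some Stackelberg equilibrium of Situation 1 at the rate $r_J$ has $\beta\ge0$, then $r^S(r)\le r^S(r_J)$ for all $r\in[0,r_J]$.
\end{theorem}

The next theorem shows that $(C_{\theta_0})$ cannot be weakened, and that without it the frontier obeys no shape restriction on compact intervals, up to an arbitrarily small error.

\begin{theorem}\label{th:sharp}
Fix $u,v,D>0$ and the debt aversion $f$.
\begin{itemize}
\item[(a)] Let $\psi$ be bounded, let $\theta\in(0,1]$, and assume that $(C_\theta)$ fails. Then $u,v,D,f,\psi$ can be completed into standard data with $\delta>0$, $G(m^\sharp)\le D$ and $\theta_0\le\theta$ that have the following property. For some $r_I>0$ and $0\le r_J<r_J'<r_J''$, the leader strictly prefers debt issuance at $r_J$ and at $r_J''$, and strictly prefers outsourcing at $r_J'$.
\item[(b)] Assume $f(D)>0$. Let $\theta\in(0,1)$, $\bar r>0$, $\varepsilon>0$, and let $\chi:[0,\bar r]\to\R_+$ be continuous. Then $u,v,D,f$ can be completed into standard data with $\delta=1$, $G(m^\sharp)\le D$ and $\theta_0=\theta$ such that $|r^S-\chi|\le\varepsilon$ on $[0,\bar r]$.
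\end{itemize}
\end{theorem}

Thus, for given $D$, bounded $\psi$ and $\theta\in(0,1]$, the frontier is nondecreasing for all data with $G(m^\sharp)\le D$ and $\theta_0\le\theta$ \emph{if and only if} $(C_\theta)$ holds.

The economic mechanism is the following. A leader who values the effort $e$ highly chooses $\beta<0$. The same slope then makes $J$ invest too much, and the leader ultimately pays for the waste. A higher rate $r_J$ makes each unit of capital dearer, but it also reduces the waste. Condition $(C_{\theta_0})$ ensures that the first effect prevails. At a Nash equilibrium with exponential utilities $\beta\in(0,1)$, and there is no such waste.

\begin{remark}
The assumption $G(m^\sharp)\le D$ ensures that, for $\delta\ge0$, the constraint $\alpha\ge0$ costs the leader nothing in Situation 1 (Lemma \ref{lem:relax}). When $\delta>0$ and $G(m^\sharp)>D$, Theorems \ref{th:stack} and \ref{th:front} still apply, but our only monotonicity result is the last assertion of Theorem \ref{th:mono}.
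\end{remark}

We finally compare the two frontiers.

\begin{theorem}\label{th:incl}
Assume that the utilities are exponential, $\delta\ge0$, $G(m^\sharp)\le D$ and $f(D)\ge0$. Let $x_S$ minimize $q-\sigma$, and assume that $c(x_S,\rho)\le c(x_N,\rho)$, which is automatic if $x_S\le1$. Then, for all $m\ge0$ and $r_I\ge0$, the inequality $r_I\ge r^N(r_J)$ implies $r_I\ge r^S(r_J)$.
\end{theorem}

\subsection{Incomplete information}

Here the utilities are exponential and, as in \cite{EHJP}, firm $I$ regards $v$ as a random variable $\mathcal V$ with values in $(0,\infty)$, independent of $\mu$. It offers a single contract and receives $-p$, with $p\in\R$, if the contract is refused. (For menus of contracts under unknown risk aversion, see \cite{JSS}.) The responses \eqref{eq:br} are unchanged. With the controls of $J$ held fixed, firm $I$ maximizes its \emph{gain} over $-p$, namely
\[
\big(b^a(a)+\E U(Y_I)+p\big)\,\pr(J\text{ accepts}),
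\]
with $F$ in place of $b^a$ in Situation 2. A Nash equilibrium is \emph{nontrivial} if this gain is positive.

Let $w(\beta)=\exp(\Lambda(u\beta)/\beta)$ for $\beta\in(0,1]$ and $w(0)=1$. This function is continuous and strictly increasing. For $t\in[1,w(1)]$ put
\[
H(t)=\pr\Big(w\Big(\frac{\mathcal V}{u+\mathcal V}\Big)\le t\Big),\qquad\text{and let } w_0=\inf\{t:H(t)>0\}.
\]
We regard $1/H$ as a function with values in $[1,+\infty]$. In Situation 1, we call $m$ \emph{viable} if
\[
b^a(0)+p>w_0\,e^{-u(\sigma(0)+\tau(m)-c(0,\rho))}.
\]
In Situation 2, we call $m$ viable if $F(a)+p>w_0\,e^{-u(\sigma(0)+\tau(m)+\delta\psi(a))}$ for some $a$. By Lemma \ref{lem:inc} below, this means that $I$ can make a positive gain when the only effort of $J$ is the maintenance $m$.

\begin{theorem}\label{th:inc}
Fix $u$, $\mu$ and the law of $\mathcal V$.
\begin{itemize}
\item[(a)] If $1/H$ is convex, then, whatever the other data, Situation 1 has a nontrivial Nash equilibrium for every viable $m$ with $G(m)\le D$.
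\item[(b)] If $1/H$ is not convex, there are standard data and a penalty $p$ for which $m=0$ is viable and Situation 1 has no nontrivial Nash equilibrium.
\item[(c)] If $\delta\ge0$ and $\ell\mapsto1/H(e^\ell)$ is convex, then Situation 2 has a nontrivial Nash equilibrium for every viable $m$ with $G(m)\le0$.
\end{itemize}
\end{theorem}

Case (a) contains every log-concave $H$, and in particular complete information. Case (b) contains every non-degenerate law with finite support. We do not claim a converse to (c).

\section{Numerical example}\label{sec:ex}

The example of \cite{EHJP} has $u=v=\delta=D=1$, $\mu$ uniform on $[1,2]$, $g(z)=b^m(z)=b^e(z)=\sqrt z$, $b^a(z)=z/(1+z)$, and $f(z)=e^{1.6z}-1$ or $e^{1.7z}-1$. Moreover $\varphi=\psi$, with
\[
\psi(a)=k\sqrt a\ \text{ on }[0,1],\qquad \psi'(a)=\frac k{1+a^2}\ \text{ on }[1,\infty),\qquad k=\frac1{3(1+\pi/4)}<\frac15 .
\]
Here $F'(0)<0$, so it is useful that our results do not require $F'(0)>0$. For rates in $[0,1)$, the figures of \cite{EHJP} show two monotone frontiers, and an outsourcing region that is larger at the Stackelberg equilibrium. We prove the monotonicity and the inclusion for all rates.

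\paragraph{Monotonicity.} We have $G(m)=m$ and $m^\sharp=1/4$, so $G(m^\sharp)\le D$. The function $(1+a)/\sqrt a$ decreases on $(0,1]$ and $(1+a)/(1+a^2)$ decreases on $[1,\infty)$. Hence $(C_1)$ holds, and both frontiers are nondecreasing by Theorems \ref{th:nashfr} and \ref{th:mono}. The example is borderline, since $(C_1)$ fails for this $\psi$ whenever $D<1$.

\paragraph{Comparison of the Nash and Stackelberg regions.} We have $x_N=1/2$ and $q(x)=\Lambda(x)+\Lambda(x-1)$, where $\Lambda(t)=\ln\frac{\sinh(t/2)}{t/2}$. For $x\ge3/2$,
\[
q'(x)\ge\Lambda'(3/2)=\tfrac12\coth\tfrac34-\tfrac23>0.12 .
\]
On $[1,2/k]$ we have $e(x)=(kx/2)^2$ and $\sigma'(x)=\frac k2+\frac{k^2}2(1-x)<0.1$. Beyond $2/k$ the function $\sigma$ decreases, because $(b^e)'+\varphi'<1$ on $[1,\infty)$. Hence $x_S\le3/2$, and $x_S\ge1/2$ by the proof of Theorem \ref{th:incl}. On $[0,3/2]$,
\[
c(x,\rho)=\rho+\frac{k^2}{4\rho}\big((x-1)^2-1\big),
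\]
so $c(x_S,\rho)\le c(1/2,\rho)$. By Theorem \ref{th:incl}, the Stackelberg outsourcing region contains the Nash one.

\section{Proofs in Situations 1 and 2}\label{sec:pr1}

\subsection{Preliminaries}

For arbitrary controls in Situation $i$, let $y=\E Y_J$ and
\[
s=\E[Y_I+Y_J]=b^e(e)+\varphi(e)-e-\E\mu+\tau(m)+\delta\psi(a)-\rho_i(D+a).
\]
For given $(a,e,m)$, the number $s$ does not depend on the contract, and
\begin{equation}\label{eq:acc}
Y_J=y-x\xi,\qquad Y_I=s-y-(1-x)\xi .
\end{equation}
So the contract is accepted if and only if the surplus $d=y-\Pi(x)$ left to $J$ is nonnegative, and
\begin{equation}\label{eq:d}
\E U(Y_I)=\Phi(s-d,x).
\end{equation}
When $J$ plays \eqref{eq:br}, we have $d=\alpha+G(m)-N_i$.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(a)] The function $\Pi$ is well defined, convex and nonnegative, with $\Pi(0)=0$. The function $\Phi$ is concave, continuous and strictly increasing in $s$, and $\Phi(s,x)\le U(s-\Pi(x))$. It is nondecreasing in $x$ on $(-\infty,0]$ and nonincreasing in $x$ on $[1,\infty)$.
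\item[(b)] The function $\sigma$ is continuous, constant on $(-\infty,0]$, strictly increasing on $[0,1]$, and tends to $-\infty$ at $+\infty$. If $\theta_0<1$, it is nonincreasing on $[1/(1-\theta_0),\infty)$.
\item[(c)] The function $c(\cdot,\rho)$ is nonincreasing on $[0,1]$, and $c(x,\rho)\ge\rho D-\delta^+\psi(\infty)$ for all $x$.
\item[(d)] The function $G$ is continuous and bounded below, with $G(0)=0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The map $(z,\lambda)\mapsto\E U(z+\lambda\xi)$ is finite and concave, hence continuous, and it is strictly increasing in $z$. By Jensen's inequality it is maximal in $\lambda$ at $0$, so it is nonincreasing in $|\lambda|$ on each half-line. The same holds for $V$. Now $\E V(z-x\xi)$ is at most $V(0)$ for $z=0$, and tends to $V(\infty)>V(0)$ as $z\to\infty$. So $\Pi(x)$ exists, is unique and is nonnegative. Its epigraph $\{(x,z):\E V(z-x\xi)\ge V(0)\}$ is convex. The assertions on $\Phi$ follow, since $\Pi(x)$ and $|1-x|$ are both nonincreasing on $(-\infty,0]$ and both nondecreasing on $[1,\infty)$.

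(b) The function $e\mapsto b^e(e)+\varphi(e)-e$ tends to $-\infty$ and has a positive derivative on $(0,e(1))$. If $X=1/(1-\theta_0)$ is finite, this derivative is at most $X\varphi'(e)-1$, which is nonpositive for $e\ge e(X)$.

(c) If $\delta\le0$, then $a(x,\rho)=0$ for $x\ge0$. If $\delta>0$, then $\rho a-\delta\psi(a)$ decreases on $[0,a(1,\rho)]$. The lower bound is clear.

(d) Choose $m_1$ with $g(m_1)>0$. Concavity gives $0<g(m)+g'(m)(m_1-m)$ for $m>0$, that is, $G(m)>-m_1$. Continuity at $0$ follows from $g'(0)=\infty$.
\end{proof}

We use Kakutani's theorem in the following form. A correspondence from $[0,1]$ to itself whose graph is closed and whose values are nonempty intervals has a fixed point.

\subsection{Nash equilibria}

\begin{proof}[Proof of Theorem \ref{th:nash}]
Fix $(a,e,m)$. By \eqref{eq:d}, every accepted contract gives $\E U(Y_I)\le\max_{x'}\Phi(s,x')$. By Lemma \ref{lem:basic}(a), this maximum is attained at some $x'\in[0,1]$. The bound is reached by the contract with $\beta'=1-x'$, $\gamma'=0$ and
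\[
\alpha'=\Pi(x')+x'\,\E C^{op}+e+m+\rho_i(D+a)\ge0 .
\]
Hence a contract is optimal if and only if $d=0$ and $x$ maximizes $\Phi(s,\cdot)$. In Situation 2, firm $I$ also optimizes over $a$. Together with \eqref{eq:br}, this gives both characterizations.

For existence in Situation 1, associate with $x\in[0,1]$ the set of maximizers on $[0,1]$ of the function in (a). This function is concave in $x'$ and continuous in $(x,x')$, so Kakutani's theorem gives a fixed point $x$. It is also a maximizer on $\R$, and $N_1(x)\ge D\ge G(m)$.

In Situation 2, associate with $x\in[0,1]$ the set of second coordinates of the maximizers on $\R_+\times[0,1]$ of the function in (b). Since $F(\infty)=-\infty$ and the term $\Phi$ is bounded above, these maximizers exist and lie in a fixed compact set. So the graph is closed. If $\delta\ge0$, the function is concave in $(a',x')$ and the values of the correspondence are intervals. If $U$ is exponential, then $\Phi(s,x')=e^{-us}\Phi(0,x')$ and every value is the interval of maximizers of $\Phi(0,\cdot)$ on $[0,1]$. In both cases there is a fixed point, and $N_2(x,a)\ge0\ge G(m)$.
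\end{proof}

\subsection{Stackelberg equilibria}

\begin{proof}[Proof of Theorem \ref{th:stack}]
Fix $x$ and $m$, and also $a$ in Situation 2. By \eqref{eq:d}, the leader takes the least $\alpha\ge0$ such that $d=\alpha+G(m)-N\ge0$. Thus $\alpha=(N-G(m))^+$ and $d=(G(m)-N)^+$. The optimization over $m$ is then \eqref{eq:M}. That maximum is attained because $\tau(\infty)=-\infty$, and $M$ is $1$-Lipschitz. It remains to maximize the continuous functions $W_1$ and $W_2-f$.

We have $M(z)\le\tau(m^\sharp)$ and $M(z)\le\tau(m^\sharp)-\inf G+z$. Insert these bounds in $\Phi(s,x)\le U(s-\Pi(x))$. We obtain constants $L$ and $\eta>0$, independent of $x$, $a$ and $\rho$, such that
\begin{equation}\label{eq:coer}
\begin{aligned}
W_i&\le b^a(\infty)+U\big(L+\sigma(x)-\rho_iD\big)&&\text{for all }x,\\
W_i&\le b^a(\infty)+U\big(L-(1-x)\eta\big)&&\text{for }x\le0 .
\end{aligned}
\end{equation}
In the second line we used $e(x)=0$ and $\E C^{op}\ge\eta$. Since $U(-\infty)=-\infty$, it follows that $W_i\to-\infty$ as $|x|\to\infty$, uniformly in $a$ and $\rho$. Hence the maxima in $x$ are attained, on a compact set that can be chosen locally independent of $a$ and $\rho$. Therefore $\I^1$ and $Z$ are continuous. By \eqref{eq:coer}, $Z$ is bounded above, so the maximum defining $\I^2$ is attained.
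\end{proof}

\begin{remark}\label{rem:alpha}
If $\alpha>0$, then $G(m)<N$, so $m$ is a local, hence global, maximizer of $\tau$. Now replace $g$ by $g+C$ with $C\ge0$, which replaces $G$ by $G+C/g'$. The bounds \eqref{eq:coer} hold uniformly in $C$, and the payoff at $x=a=m=0$ does not depend on $C$. So the equilibrium values of $N$ stay bounded, whereas $G+C/g'\to\infty$ uniformly on the maximizers of $\tau$. For large $C$, every Stackelberg equilibrium therefore has $\alpha=0$.
\end{remark}

\begin{lemma}\label{lem:relax}
If $\delta\ge0$ and $G(m^\sharp)\le D$, then $\I^1(r_J)=\max_{x\ge0}\overline W(x,\rho)$, where
\[
\overline W(x,\rho)=b^a(a(x,\rho))+\Phi\big(\sigma(x)-c(x,\rho)+\tau(m^\sharp),\,x\big).
\]
\end{lemma}

\begin{proof}
For $x\ge0$ we have $N_1(x)\ge D\ge G(m^\sharp)$, so $M(N_1(x))=\tau(m^\sharp)$ and $W_1(x)=\overline W(x,\rho)$. For $x<0$ we have $e=a=0$, and Lemma \ref{lem:basic}(a) gives $W_1(x)\le\overline W(x,\rho)\le\overline W(0,\rho)$.
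\end{proof}

\section{Proofs of comparison results}\label{sec:pr2}

\subsection{The frontiers}

\begin{proof}[Proof of Theorem \ref{th:front}]
The ratio in \eqref{eq:rS} is continuous and nonnegative, and tends to $0$ as $a\to\infty$, so its maximum is attained. For each $a$, since $(1+r_I)(D+a)>0$, the two numbers
\[
Z(a)-f\big((1+r_I)(D+a)\big)-\I^1(r_J)\qquad\text{and}\qquad \frac{f^{-1}(Z(a)-\I^1(r_J))}{D+a}-(1+r_I)
\]
have the same sign. Both attain their maximum in $a$, so the maxima $\I^2(r_I)-\I^1(r_J)$ and $r^S(r_J)-r_I$ have the same sign. The continuity of $r^S$ follows from that of $\I^1$ and from the uniform continuity of $f^{-1}$. Finally,
\begin{equation}\label{eq:sand}
f^{-1}\big(Z(0)-\I^1(r_J)\big)\le D\big(1+r^S(r_J)\big)\le f^{-1}\big(\sup Z-\I^1(r_J)\big),
\end{equation}
and $\I^1(r_J)\to-\infty$ by \eqref{eq:coer}. Hence $r^S\to+\infty$.
\end{proof}

The next lemma is the origin of condition $(C_\theta)$.

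\begin{lemma}\label{lem:h}
Let $h_\theta(a)=(D+a)\psi'(a)-(1-\theta)\psi(a)$. Then $h_\theta$ is nonincreasing on $(0,\infty)$ if and only if $(C_\theta)$ holds. If $\delta>0$, $x>0$ and $\theta=1-1/x$, then
\[
c(x,\rho)=\delta x\,h_\theta(a(x,\rho)),
\]
so that $c(x,\cdot)$ is nondecreasing under $(C_\theta)$.
\end{lemma}

\begin{proof}
The function $\psi'$ is continuous and monotone. As Stieltjes measures on compact subintervals of $(0,\infty)$,
\[
dh_\theta=(D+a)\,d\psi'+\theta\psi'\,da=(D+a)^{1-\theta}\,d\big[(D+a)^\theta\psi'\big].
\]
This proves the equivalence. The formula for $c$ follows from $\rho=\delta x\psi'(a(x,\rho))$, and $a(x,\cdot)$ is decreasing.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:nashfr}]
The function $Z^N$ is continuous and bounded above. The function $\hat I^1$ is continuous, and tends to $-\infty$ by Lemma \ref{lem:basic}(c). So the proof of Theorem \ref{th:front} applies, and only the monotonicity remains. If $\delta\le0$, then $a_N=0$ and $c(x_N,\rho)=\rho D-\delta\psi(0)$. If $\delta>0$, then $a_N$ decreases with $\rho$, and $c(x_N,\cdot)$ is nondecreasing by Lemma \ref{lem:h}, because $1-1/x_N<0$. In both cases $\hat I^1$ is nonincreasing, so $r^N$ is nondecreasing.
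\end{proof}

\subsection{Monotonicity of the Stackelberg frontier}

\begin{proof}[Proof of Theorem \ref{th:mono}]
Let $1\le\rho'<\rho$. By \eqref{eq:rS}, it suffices to show that in Situation 1 the leader does at least as well at $\rho'$ as at $\rho$. Let $(\alpha,1-x,\gamma)$ be optimal at $\rho$. Assertion (a) and the last assertion follow from three cases.
\begin{itemize}
\item If $\delta x\le0$, then $a=0$ at both rates. The same contract is accepted at $\rho'$ and gives $I$ the same payoff.
\item If $\delta>0$ and $0<x\le1$, the same contract is accepted at $\rho'$, since $J$ could keep its controls and pay less interest. The response $a$ increases. So $b^a(a)$ does not decrease and, as $\beta\ge0$, the rent does not increase.
\item If $\delta<0$ and $x<0$, take $x'=x\rho'/\rho\in(x,0)$, $\alpha'=\alpha+(x'-x)\E C^{op}\ge0$ and the same $\gamma$. At $\rho'$ this contract induces the same $(a,e,m)$. The mean of $Y_J$ increases and $\Pi(x')\le\Pi(x)$, so it is accepted. The mean of $Y_I$ is unchanged and $0<1-x'<1-x$, so $\E U(Y_I)$ does not decrease.
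\end{itemize}

For (b), we use Lemma \ref{lem:relax}. Let $X=1/(1-\theta_0)\in(1,\infty]$. We first claim that
\begin{equation}\label{eq:step}
\overline W(x,\cdot)\ \text{ is nonincreasing for every finite }x\in[0,X].
\end{equation}
This is clear for $x=0$. For $0<x\le X$ we have $1-1/x\le\theta_0$, so $c(x,\cdot)$ is nondecreasing by Lemma \ref{lem:h}, while $a(x,\cdot)$ decreases. This proves \eqref{eq:step}.

Now let $x$ maximize $\overline W(\cdot,\rho)$ on $\R_+$. If $x\le X$, then \eqref{eq:step} concludes. Otherwise put
\[
x'=\max(X,\,x\rho'/\rho)\in[X,x),\qquad \rho''=\rho x'/x\in[\rho',\rho).
\]
Then $a(x',\rho'')=a(x,\rho)$, and hence $c(x',\rho'')\le c(x,\rho)$. By Lemma \ref{lem:basic}, $\sigma(x')\ge\sigma(x)$ and $\Phi(s,x')\ge\Phi(s,x)$ for all $s$. Therefore $\overline W(x',\rho'')\ge\overline W(x,\rho)$. If $\rho''=\rho'$, we are done. If not, then $x'=X$, and \eqref{eq:step} gives $\overline W(X,\rho')\ge\overline W(X,\rho'')$.
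\end{proof}

\subsection{Sharpness}

The idea is to make the effort $e$ so important that the leader chooses $x$ close to a prescribed $X>1$, whatever the rate $r_J$.

\begin{lemma}\label{lem:pin}
Fix $u,v,D,\delta,\kappa>0$, $X>1$, $f$ and a bounded $\psi$. There is a sequence of standard data with these $u,v,D,\delta,f,\psi$, with $\theta_0=1-1/X$ and $G(m^\sharp)\le0$, such that
\[
-\kappa e^{-u\delta\psi(a)}\le Z_n(a)\le\frac1n\quad\text{for all }a\ge0,\qquad \I^1_n(r_J)\longrightarrow-\kappa e^{uc(X,\rho)},
\]
uniformly for $r_J$ in compact sets.
\end{lemma}

\begin{proof}
For $x\ge0$ let $A(x)=(\psi')^{-1}(1/x)$ and
\[
e_n(x)=A(x)+n\min(x,X+1)^2,\qquad \varphi_n(e)=\int_0^e\frac{dz}{e_n^{-1}(z)} .
\]
The map $e_n$ is an increasing homeomorphism of $\R_+$, and
\[
\varphi_n(e_n(x))=\int_0^x\frac{de_n(t)}t=\psi(A(x))-\psi(0)+2n\min(x,X+1).
\]
So $\varphi_n$ is bounded, $\varphi_n'$ decreases strictly from $+\infty$ to $0$, and $e_n$ is the corresponding best response. Since $e_n\sim A$ at infinity, $(\varphi_n')^{-1}\sim(\psi')^{-1}$ at $0$. Let $\xi$ be uniform on $[-1,1]$, and set
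\begin{gather*}
\mu_n=L_n+\xi,\qquad b^e_n=(X-1)\varphi_n,\qquad b^a_n(a)=\frac{\sqrt a}{n(1+\sqrt a)},\\
b^m_n(m)=\sqrt m+B_n,\qquad g(m)=\sqrt m-\tfrac12 .
\end{gather*}
Then $\theta_0=1-1/X$, $F'(0)=\infty$, $m^\sharp=1/4$ and $G(m^\sharp)=-1/4$. Choose $L_n>1+\varphi_n(\infty)+\delta\psi(\infty)$ so large that the number $B_n$ determined by
\[
\sigma_n(X)+\tau_n(m^\sharp)=q(X)-u^{-1}\ln\kappa
\]
is nonnegative. These data are standard, and $q$ and $c$ do not depend on $n$.

We have $Z_n\le1/n$ because $U<0$. Since $N_2(X,a)\ge0\ge G(m^\sharp)$, we also have $Z_n(a)\ge W_2(X,a)\ge-\kappa e^{-u\delta\psi(a)}$.

For $x\ge0$, formula \eqref{eq:exp} gives
\[
\overline W_n(x,\rho)=b^a_n(a(x,\rho))-\kappa\exp\Big(u\big[q(x)-q(X)+\sigma_n(X)-\sigma_n(x)+c(x,\rho)\big]\Big),
\]
and
\[
\sigma_n(X)-\sigma_n(x)=\int_X^x\Big(1-\frac Xt\Big)de_n(t)\ge n\big(\min(x,X+1)-X\big)^2 .
\]
Taking $x=X$ in Lemma \ref{lem:relax} yields $\I^1_n\ge-\kappa e^{uc(X,\rho)}$. Let $\eta\in(0,1)$. If $|x-X|\ge\eta$, the bracket is at least $n\eta^2-q(X)-\delta\psi(\infty)$, which tends to $+\infty$. If $|x-X|<\eta$, it is at least $q(x)-q(X)+c(x,\rho)$, which is close to $c(X,\rho)$ for small $\eta$, uniformly for $\rho$ in compact sets. The convergence follows.
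\end{proof}

\begin{remark}
As in the optimization problems of \cite{EHJP}, we have not imposed $R\ge0$ as a constraint. The examples do not exploit this. For large $n$ and bounded $r_J$, the above estimates give $x\in[1,X+1]$ at every Stackelberg equilibrium of either situation. Then $R\ge Y_J+e\ge nx^2-x\ge0$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
(a) If $(C_1)$ fails, then $(C_\theta)$ fails for $\theta<1$ close to $1$. So we may assume $\theta<1$, and we put $X=1/(1-\theta)$. By Lemma \ref{lem:h}, there are $0<a_1<a_2$ with $h_\theta(a_1)<h_\theta(a_2)$. Let
\[
\delta=\frac1{X\psi'(a_2)},\qquad 1+r_J'=\frac{\psi'(a_1)}{\psi'(a_2)}>1 .
\]
Then $a(X,1)=a_2$ and $a(X,1+r_J')=a_1$, so $c(X,1+r_J')<c(X,1)$. Choose $\kappa>0$ such that
\[
\kappa e^{-u\delta\psi(a_2)}\big(e^{u(D+a_2)}-1\big)>f(D+a_2),
\]
and apply Lemma \ref{lem:pin}. We get
\[
\I^2_n(0)\ge-\kappa e^{-u\delta\psi(a_2)}-f(D+a_2)>-\kappa e^{uc(X,1)} .
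\]
For large $n$ we therefore have $\I^1_n(0)<\I^2_n(0)$ and $\I^1_n(0)<\I^1_n(r_J')$. The first inequality means that $r^S(0)>0$. The second then gives $r^S(r_J')<r^S(0)$, because $f^{-1}$ is strictly increasing where it is positive. Take $r_J=0$, take $r_I>0$ with $r^S(r_J')<r_I<r^S(0)$, and take $r_J''>r_J'$ with $r^S(r_J'')>r_I$. Theorem \ref{th:front} concludes.

(b) Let $X=1/(1-\theta)$, $\bar\rho=1+\bar r$ and $\eta>0$. The function $Q(\rho)=f\big(D(1+\chi(\rho-1))\big)$ is continuous and positive on $[1,\bar\rho]$. Choose a polynomial $P$ with $|e^{uP}-Q|\le\eta$ on this interval. We construct $\psi$ such that $c(X,\cdot)-P$ is a large constant.

Let $k_0$ be a smooth solution of the linear equation
\[
\theta\rho\,k'(\rho)+k(\rho)=P'(\rho)\qquad\text{on }[1,\bar\rho].
\]
For every $T$, the function $k(\rho)=k_0(\rho)+T\rho^{-1/\theta}$ is also a solution. For large $T$ it satisfies $k'<0$ and $k>D$. Put $\underline a=k(\bar\rho)-D$, and define $\psi'$ on $[\underline a,k(1)-D]$ by
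\[
\psi'\big(k(\rho)-D\big)=\rho/X .
\]
Extend it to a continuous, integrable function on $(0,\infty)$ that decreases strictly from $+\infty$ to $0$, in such a way that $\int_0^{\underline a}\psi'\le\underline a\bar\rho/X+1$. Let $\psi(a)=\int_0^a\psi'$ and $\delta=1$. Then $a(X,\rho)=k(\rho)-D$ on $[1,\bar\rho]$, and
\[
\partial_\rho c(X,\rho)=k+\rho k'-\frac\rho Xk'=k+\theta\rho k'=P'.
\]
Hence $c(X,\cdot)=P+c_0$ on $[1,\bar\rho]$, where
\[
c_0=c(X,\bar\rho)-P(\bar\rho)\ge\theta\bar\rho\,\underline a-1-P(\bar\rho).
\]
The right-hand side tends to $+\infty$ with $T$. Fix $T$ so large that $\kappa=e^{-uc_0}\le\eta$, and apply Lemma \ref{lem:pin}. For large $n$, we have $|\I^1_n+e^{uP}|\le\eta$ for $\rho\in[1,\bar\rho]$, and $-\eta\le Z_n(0)\le\sup Z_n\le\eta$. By \eqref{eq:sand},
\[
f^{-1}(Q-3\eta)\le D(1+r^S)\le f^{-1}(Q+3\eta).
\]
Since $f^{-1}(Q)=D(1+\chi)$ and $f^{-1}$ is uniformly continuous, it suffices to take $\eta$ small.
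\end{proof}

\subsection{Comparison between Nash and Stackelberg equilibria}

\begin{proof}[Proof of Theorem \ref{th:incl}]
For $x<x_N$ we have $q(x)>q(x_N)$ and $\sigma(x)\le\sigma(x_N)$, and $q-\sigma\to+\infty$ at $+\infty$. So $x_S$ exists and $x_S\ge x_N$. If $x_S\le1$, the assumption on $c$ follows from Lemma \ref{lem:basic}(c). Let
\[
K_S=e^{u(q(x_S)-\sigma(x_S)-\tau(m^\sharp))}\le K,\qquad E=e^{uc(x_N,\rho)} .
\]
Lemma \ref{lem:relax} with $x=x_S$ gives $\I^1(r_J)\ge b^a(a_N)-K_SE$. Since $M\le\tau(m^\sharp)$, we have $Z(a)\le b^a(a)-K_Se^{-u\delta\psi(a)}$. For $a\ge0$ define
\[
\Delta_a(k)=b^a(a_N)-b^a(a)+f\big((1+r_I)(D+a)\big)+k\big(e^{-u\delta\psi(a)}-E\big).
\]
If $r_I\ge r^N(r_J)$, then $\Delta_a(K)\ge0$ for all $a$. It suffices to show that $\Delta_a(K_S)\ge0$ for all $a$. If $e^{-u\delta\psi(a)}\le E$, then $\Delta_a(K_S)\ge\Delta_a(K)$. Otherwise $\delta\psi(a)<-c(x_N,\rho)<\delta\psi(a_N)$, so $a<a_N$. Then $b^a(a_N)\ge b^a(a)$, and the two other terms of $\Delta_a(K_S)$ are nonnegative too.
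\end{proof}

\section{Proofs of incomplete information results}\label{sec:pr3}

We keep the notation \eqref{eq:acc}. For $\beta\in(0,1]$ put $y(\beta)=(1-\beta)\Lambda(u\beta)/(u\beta)$, which lies in $[0,\Lambda(u)/u]$. The reduction to a threshold type in the next lemma follows the approach of \cite{EHJP}.

\begin{lemma}\label{lem:inc}
Fix $(a,e,m)$, and let $b=b^a(a)+p$ in Situation 1 and $b=F(a)+p$ in Situation 2. Some contract has a positive gain if and only if
\[
\Gamma(t)=(b-e^{-us}t)H(t)
\]
is positive for some $t\in[1,w(1)]$. In that case the largest gain is $\max\Gamma$, and a contract attains it if and only if $\beta\in(0,1]$, $w(\beta)$ maximizes $\Gamma$, and $y=y(\beta)$.
\end{lemma}

\begin{proof}
Type $v$ accepts if and only if $y\ge\Lambda(vx)/v$, and this bound is nondecreasing in $v$. Consider a contract with a positive gain. Let $\bar v\in(0,\infty]$ be the supremum of the types that accept, and let $\bar\beta=\bar v/(u+\bar v)\in(0,1]$. The acceptance probability is $H(w(\bar\beta))$. We claim that
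\[
\E U(Y_I)\le-e^{-us}w(\bar\beta),
\]
with equality only if $\beta=\bar\beta$ and $y=y(\bar\beta)$. If $\bar v<\infty$, this follows from \eqref{eq:d} and \eqref{eq:exp} with $v=\bar v$, since $u\min q=\Lambda(u\bar\beta)/\bar\beta$. If $\bar v=\infty$, then $Y_J=y-x\xi\ge0$ almost surely, so $Y_I\le s-\xi$. Equality then forces $y-x\xi=0$, that is, $x=y=0$. Thus the gain is at most $\Gamma(w(\bar\beta))$, with the same condition for equality.

Conversely, for $\beta\in(0,1]$, the value $y=y(\beta)$ is obtained with $\gamma=0$ and some $\alpha\ge0$. Any contract with this $\beta$ and this $y$ gives $\E U(Y_I)=-e^{-us}w(\beta)$, and is accepted by all types with $v/(u+v)\le\beta$. Its gain is therefore at least $\Gamma(w(\beta))$ when this number is positive. Finally $\Gamma(1)=0$, and $\Gamma^+$ is upper semicontinuous, so a positive supremum is attained at some $t>1$.
\end{proof}

In Situation 1, when $b^a(0)+p>0$, define for $\beta=1-x\in[0,1]$ and $\lambda>0$
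\[
\lambda(\beta,m)=\frac{e^{-u(\sigma(x)+\tau(m)-c(x,\rho))}}{b^a(a(x,\rho))+p},\qquad \mathcal T(\lambda)=\operatorname*{arg\,max}_{t\in[1,w(1)]}\,(1-\lambda t)H(t).
\]
By Lemma \ref{lem:inc}, the nontrivial equilibria correspond to the pairs $(\beta,m)\in(0,1]\times\R_+$ such that
\begin{equation}\label{eq:inc}
\lambda(\beta,m)\,w_0<1,\qquad w(\beta)\in\mathcal T(\lambda(\beta,m)),\qquad G(m)\le y(\beta)+x\,\E C^{op}+e+\rho(D+a),
\end{equation}
where $e$ and $a$ are given by \eqref{eq:br}. The last condition expresses that $\alpha\ge0$.

\begin{proof}[Proof of Theorem \ref{th:inc}]
(a) Viability means that $b^a(0)+p>0$ and $\lambda(1,m)w_0<1$. By Lemma \ref{lem:basic}(b) and (c), the continuous function $\lambda(\cdot,m)$ is nondecreasing, so the first condition in \eqref{eq:inc} holds for all $\beta$. The third holds because $G(m)\le D$.

For $\lambda<1/w_0$, the maximum $k(\lambda)$ of $(1-\lambda t)^+H(t)$ is positive and Lipschitz in $\lambda$. This product is upper semicontinuous in $(\lambda,t)$, so $\mathcal T$ has nonempty values and a closed graph over $(0,1/w_0)$. Moreover
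\[
\mathcal T(\lambda)=\{t:\ k(\lambda)/H(t)\le1-\lambda t\}
\]
is an interval, because $1/H$ is convex. By Kakutani's theorem, $\beta\mapsto w^{-1}(\mathcal T(\lambda(\beta,m)))$ has a fixed point. It is positive since $H(1)=0$, and it satisfies \eqref{eq:inc}.

(b) The function $1/H$ is nonincreasing and lower semicontinuous. As it is not convex, it lies strictly above a chord with finite endpoints at some point $t_3$. Let $L$ be a supporting line of its convex envelope at $t_3$. Then $L\le1/H$ and $L(t_3)<1/H(t_3)$. The contact set $\{L=1/H\}$ is closed. It has points on both sides of $t_3$, since otherwise a slight tilt of $L$ would give an affine minorant that is larger at $t_3$. Let $t_1<t_3<t_2$ be the nearest contact points.

Since $L(t_1)=1/H(t_1)\ge1/H(t_3)>L(t_3)$, we can write $L(t)=(1-\lambda_0t)/k$ with $k,\lambda_0>0$, and $\lambda_0w_0\le\lambda_0t_1<1$. Thus $\mathcal T(\lambda_0)$ contains $t_1$ and $t_2$ and no point in between. If $t\in\mathcal T(\lambda)$, adding the optimality inequalities of $t$ and $t_j$ gives
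\[
(\lambda_0-\lambda)\big(tH(t)-t_jH(t_j)\big)\ge0,\qquad j=1,2 .
\]
As $H(t_j)>0$, we obtain, for $t\in\mathcal T(\lambda)$,
\begin{equation}\label{eq:gap}
\lambda<\lambda_0\Rightarrow t\ge t_2,\qquad \lambda>\lambda_0\Rightarrow t\le t_1,\qquad \lambda=\lambda_0\Rightarrow t\notin(t_1,t_2).
\end{equation}

Let $\beta_j=w^{-1}(t_j)$ for $j=1,2,3$. Take any $D$, $r_J$ and $f$, and set
\[
\delta=0,\qquad \varphi(z)=\psi(z)=b^e(z)=b^a(z)=\frac{\varepsilon\sqrt z}{1+\sqrt z},\qquad b^m(m)=\sqrt m,\qquad g(m)=\sqrt m+C,
\]
where $0<\varepsilon<\underline\mu$ and $\lambda_0w_0e^{2u\varepsilon}<1$. These data are standard. Choose $p>0$ such that $\lambda(\beta_3,0)=\lambda_0$. Since $\sigma(1)-\sigma(0)\le2\varepsilon$, we have $\lambda(1,0)w_0<1$, so $m=0$ is viable. The function $\lambda(\cdot,m)$ is strictly increasing, and $\lambda$ is continuous and independent of $C$. Hence there is $\bar m>0$, independent of $C$, such that for $m\le\bar m$
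\begin{equation}\label{eq:cross}
\beta\le\beta_1\Rightarrow\lambda(\beta,m)<\lambda_0,\qquad \beta\ge\beta_2\Rightarrow\lambda(\beta,m)>\lambda_0 .
\end{equation}
The last condition in \eqref{eq:inc} implies
\[
m+2C\sqrt m=G(m)\le\Lambda(u)/u+\E\mu+e(1)+\rho D,
\]
which forces $m\le\bar m$ when $C$ is large. Each of the three cases of \eqref{eq:gap}, with $t=w(\beta)$ and $\lambda=\lambda(\beta,m)$, then contradicts \eqref{eq:cross}. So \eqref{eq:inc} has no solution.

(c) Let $J$ play $m$ and $e(x)$, with $x=1-\beta\in[0,1]$. By Lemma \ref{lem:inc}, firm $I$ chooses $a$ and a slope $\beta'=w^{-1}(e^\ell)$ so as to maximize $\Theta_\beta(a,\ell)^+H(e^\ell)$, where
\[
\Theta_\beta(a,\ell)=F(a)+p-\exp\big(\ell-u(\sigma(x)+\tau(m)+\delta\psi(a))\big).
\]
The function $\Theta_\beta$ is concave in $(a,\ell)$ and jointly continuous in $(\beta,a,\ell)$. It is negative for large $a$, uniformly in $\beta$ and $\ell$. The maximum $k$ is positive, by viability and because $\sigma(x)\ge\sigma(0)$. As in (a), the maximizers therefore exist, lie in a fixed compact set, and have a closed graph in $\beta$. They form the convex set $\{(a,\ell):k/H(e^\ell)\le\Theta_\beta(a,\ell)\}$, so the corresponding slopes $\beta'$ form an interval. Kakutani's theorem gives a fixed point $\beta>0$, with an associated maximizer $a$. Taking $\gamma=1/g'(m)$ and $\alpha=y(\beta)+x\,\E C^{op}+e(x)-G(m)\ge0$, we obtain a nontrivial Nash equilibrium.
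\end{proof}

\end{document}
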